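# How Many Cases Does a Memory-Based Reasoner Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rachlin, Kasif, Salzberg, and Aha proved that PEBLS, the nearest neighbor rule with the modified value difference metric, is perfect in the limit whenever the simple Bayesian classifier is, and that it learns in the limit every planar concept separated by a function. We strengthen both theorems to finite samples, noisy labels, and any number of features. Consider two classes, $m$ examples, and a fixed number $d\ge2$ of features with at most $N$ values each. On every distribution, the error of PEBLS is at most a constant multiple of that of Bayes (trained on $m$ or $m-1$ examples) plus $O(N^{d-1}/m)$, and the coefficient $N^{d-1}$ is optimal. For independent features, the concepts that PEBLS always learns in the limit are exactly those that are monotone under some ordering of the values. Its worst-case error on them is $\Theta(\sqrt{N/m}+m^{-1/d})$, from $m=N$ up to a constant fraction of $N^d$. We also give bounds for more than two classes.

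## 1 INTRODUCTION

A symbolic feature may take thousands of values, and a database then contains only a small fraction of the possible instances. A memory-based reasoning (MBR) system must rely on its metric to classify the rest. PEBLS builds that metric from the same counts that a simple Bayesian classifier uses. How many cases does it need before the metric becomes useful? And can it fall far behind Bayes in the meantime?

Rachlin, Kasif, Salzberg, and Aha (1994) compared the two methods *in the limit*, where every instance has been stored and all probabilities are exact. They showed that perfect accuracy for Bayes implies perfect accuracy for PEBLS, and that PEBLS is perfect on every concept $x_2\le f(x_1)$ on a square grid. They deferred the rate of convergence to later work.

We analyze PEBLS with one finite sample supplying both the metric and the memory. For $m$ examples and $d$ features of at most $N$ values each, we find the following.

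- With two classes, PEBLS keeps pace with Bayes on *every* distribution, up to a constant factor and an additive $O(N^{d-1}/m)$. With three or more classes the additive term is $O(N^d/m)$. Both terms are optimal.
- With independent features, PEBLS learns every *acyclic* concept from a number of examples linear in $N$, and it tolerates arbitrary label noise up to a constant factor. This class includes the planar concepts above and every concept on which Bayes is perfect in the limit.
- For two-class acyclic concepts, the worst-case learning curve has order exactly $\sqrt{N/m}+m^{-1/d}$.

Section 2 defines the classifiers and reviews earlier work. Section 3 constructs the artificial domains that give our lower bounds. Section 4 proves the upper bounds, Theorems 1 and 2.

## 2 DESCRIPTIONS AND RELATED WORK

An example $(X,Y)$ has $d\ge2$ features, each with at most $N$ values, and a class in $\{0,\dots,k-1\}$. The training set consists of $m$ independent examples from one distribution. Its *table* $T$ records the number $n_{i,y}(a)$ of class-$y$ examples whose $i$th feature has value $a$. Let $n_i(a)=\sum_y n_{i,y}(a)$, and let $m_y$ be the number of examples of class $y$.

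Encode the value $a$ by the probability vector $\psi_i(a)=(n_{i,y}(a)/n_i(a))_y$, or by the uniform vector if $a$ is unseen. Put $\psi(x)=(\psi_1(x_1),\dots,\psi_d(x_d))$. The modified value difference metric, or MVDM (Stanfill & Waltz, 1986; Cost & Salzberg, 1993), is $\|\psi(x)-\psi(x')\|$, where $\|\cdot\|$ always denotes the $\ell_1$ norm. PEBLS returns the label of a nearest training example, breaking ties uniformly at random. When $k=2$ we identify a probability vector with its class-1 entry. This halves all distances and places $\psi(x)$ in $[0,1]^d$.

Bayes returns the class with the largest score
$$m_y\prod_{i=1}^d \frac{n_{i,y}(x_i)}{m_y}.\tag{1}$$
The score is zero if $m_y=0$, and ties go to the smallest class.

We write $\mathrm{err}_P(m)$ and $\mathrm{err}_B(m)$ for the probabilities that PEBLS and Bayes misclassify a fresh example, averaged over training sets. The letters $C$ and $c$ denote positive constants that depend only on $d$ and $k$.

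If a value $a$ has probability $\mu>0$ and true class distribution $p_i(a)$, then
$$\mathbb E\|\psi_i(a)-p_i(a)\|^2\le \mathbb E\frac{2k}{n_i(a)+1}\le\frac{2k}{m\mu}.\tag{2}$$
The first inequality follows by conditioning on $n_i(a)$ and applying Cauchy–Schwarz. The second is the usual binomial estimate.

The closest earlier results are the two theorems of Rachlin et al. (1994). Kasif, Salzberg, Waltz, Rachlin, and Aha (1998) developed the view of the metric as a transform of the feature space, and $\psi$ is now commonly called target encoding (Micci-Barreca, 2001). We know of no earlier finite-sample rate for PEBLS.

The nearest neighbor rates of Chaudhuri and Dasgupta (2014) concern a fixed metric, and those of Rimanic, Renggli, Li, and Zhang (2020) concern a fixed transform. In PEBLS the metric depends on the stored labels. Such dependence can invalidate the consistency theorem of Stone (1977), as Hatko (2015) shows.

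Monotone arrays with unknown orderings have been studied with other algorithms. Chatterjee and Mukherjee (2019) sort by marginal averages and obtain a square-root rate in two dimensions. Pananjady and Samworth (2022) obtain the rate $m^{-1/d}$, up to logarithms, for a fully observed noisy grid. For a uniformly sampled square grid, Graf, Carpentier, and Verzelen (2024) attain classification error $N/m$ up to logarithms. Our lower bound shows that PEBLS cannot match this last rate.

Our proofs borrow Stone's cones, the ghost sample of Vapnik and Chervonenkis (1971), and the standard device of a randomly shifted grid. Other borrowed ideas are credited where they appear.

## 3 LOWER BOUNDS FROM ARTIFICIAL DATA

All domains in this section have noise-free labels, and those of Sections 3.1–3.3 have two classes. A two-class concept is *monotone* if the values of each feature can be ordered so that the label is nondecreasing. The learner is not told the orders.

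### 3.1 TWO-DIMENSIONAL FEATURE SPACE

The first two constructions share a device. Let $N$ be even and $n=m/N\ge1$. Let $X_1$ be uniform on $N$ values, half with $g(a)=0$ and half with $g(a)=1$, and suppose that
$$P(Y=1\mid X_1=a)=\tfrac12+s\left(g(a)-\tfrac12\right).\tag{3}$$
Write $n_a=n_1(a)$ and $j_a=n_{1,1}(a)$. Given all the $n_a$, the $j_a$ are independent binomials. By Pinsker's inequality we can couple them to independent variables $j_a^0\sim\mathrm{Bin}(n_a,1/2)$ so that $j_a\ne j_a^0$ with conditional probability at most $s\sqrt{n_a}$. Call $a$ *altered* if $j_a\neq j^0_a$. On average at most $Ns\sqrt n$ values are altered.

Call two values *opposed* if $g$ differs on them. The vectors $(n_a,j_a^0)$ are exchangeable. Hence, if we form disjoint pairs of values by a symmetric rule that sees only these vectors, the expected number of opposed pairs is at least half the expected number of pairs.

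**Proposition 1** *Let $N$ be even and $N\le m\le N^2/360$.*

*(a) There is a concept $x_2\le f(x_1)$ on the uniform $N\times N$ grid for which Bayes is perfect in the limit and $\mathrm{err}_P(m)\ge\sqrt{N/m}/256$.*

*(b) There is a distribution on two dependent features for which Bayes is perfect in the limit and $\mathrm{err}_P(m)\ge1/24$.*

**Proof:** Suppose (3) holds with $s\le1/(16\sqrt n)$. By Chebyshev's inequality, each value satisfies
$$|n_a-n|\le4\sqrt n,\qquad |j_a^0-n_a/2|\le2\sqrt n$$
with probability at least $7/8$. At most $(8\sqrt n+1)(4\sqrt n+1)\le45n\le N/8$ integer vectors satisfy these inequalities.

Pair values having the same vector at random, leaving at most one unpaired per vector. On average this gives at least $3N/8$ pairs, of which at least $3N/16$ are opposed. Discarding pairs with an altered member leaves on average at least $N/8$ opposed pairs whose members have identical encodings.

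Call a value of $x_2$ *contested* if the label there is $g(x_1)$. At a contested value, each remaining pair causes one expected mistake between its two points. In both examples below, the probability of a contested value does not depend on $x_1$. Therefore $\mathrm{err}_P(m)\ge P(X_2\text{ is contested})/8$.

For (a), let $t=\lfloor N/(32\sqrt n)\rfloor\ge1$ and $f(a)=N/2+t(2g(a)-1)$. Then (3) holds with $s=2t/N$, which lies between $1/(32\sqrt n)$ and $1/(16\sqrt n)$. The contested values have total probability $s$.

For (b), let $s=1/N$ and give $x_2$ three values, with labels $1$, $g(x_1)$, and $0$. Their conditional probabilities are $(\frac16+\frac s2,\frac13,\frac12-\frac s2)$ when $g(x_1)=1$, and the reverse when $g(x_1)=0$. Again (3) holds, and the contested value has probability $1/3$.

In both examples the classes are equally likely, and an uncontested value occurs in only one class. A contested value is equally likely in both classes, so Bayes then decides by $x_1$. Thus Bayes is perfect in the limit. □

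The same bounds hold for any classifier that sees the first feature of a query only through its counts.

### 3.2 THREE-DIMENSIONAL FEATURE SPACE

With a third feature, the square-root error persists until the sample size is comparable to $N^3$.

**Proposition 2** *Let $N$ be even and $N^2/360\le m\le cN^3$. There is a monotone concept on three independent features with $\mathrm{err}_P(m)\ge c\sqrt{N/m}$.*

**Proof:** Choose a large constant $K$, and then a sufficiently small $c$. The hypothesis forces $N$ and $n$ to be large in terms of $K$. Constants in $O(\cdot)$ below are absolute.

Put $M=\lfloor\sqrt n/K\rfloor$ and $\theta=K^{-3}$. Let $X_1$ be as above and let $X_3$ be uniform on $\{1,\dots,M\}$. Let $X_2$ range over $\{\frac12,1,\frac32,\dots,M+\frac12\}$, with probability $\theta/M$ at each integer and $(1-\theta)/(M+1)$ at each other value. The label is $1$ if $x_3>x_2$, is $0$ if $x_3<x_2$, and is $g(x_1)$ if $x_3=x_2$. This concept is monotone, and (3) holds with $s=\theta/M\le2/(K^2\sqrt n)$.

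Fix $t\in\{1,\dots,M\}$ and consider the line of points $(a,t,t)$. Call $a$ *central* if $|\psi_1(a)-\frac12|<1/(8M)$. We use three events.

1. *For $i=2,3$ and all $v\ne t$, $|\psi_i(v)-\psi_i(t)|\ge1/(4M)$.* The true probabilities $p_i(v)$ are monotone in $v$, with consecutive gaps at least $1/(2M)$. It suffices that every value $\ell$ steps from $t$ have estimation error at most $\max(\ell,1)/(8M)$. Every value has probability at least $\theta/M$. By (2) and a sum over $\ell$, the failure probability is $O(M^3/(\theta m))=O(\sqrt c)$.

2. *Between $N/(4K)$ and $5N/K$ distinct points of the line are stored.* Each point is stored with probability between $1/(2K)$ and $4/K$, and these events are negatively correlated. By Chebyshev's inequality, the failure probability is $O(K/N)$.

3. *Fewer than $N/(4K)$ values are not central.* By (2), each value is noncentral with probability $O(M^2/n)=O(K^{-2})$. By Markov's inequality, the failure probability is $O(1/K)$.

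When all three hold, some stored point on the line is central, so every central query on the line has all its nearest neighbors on the line. By exchangeability of the training examples, we may break ties in favor of the earliest example without changing $\mathrm{err}_P(m)$. The prediction at central queries is then a step function of $\psi_1(a)$ with at most $5N/K$ jumps.

Sort all values by $j_a^0/n_a$, using $1/2$ when $n_a=0$ and breaking ties at random. Pair the first with the second, the third with the fourth, and so on. On average at least $N/4$ pairs are opposed, and $O(N/K^2)$ pairs contain an altered or noncentral value. The other opposed pairs are sorted by $\psi_1$. On the three events, all but $5N/K$ of them receive equal predictions and so contain a mistake.

The expected number of mistakes on the line is therefore at least
$$N/4-O(N/K+N\sqrt c+K)\ge N/8.$$
There are $M$ lines, and each of their points has probability $\theta/(M^2N)$. Thus $\mathrm{err}_P(m)\ge\theta/(8M)\ge1/(8K^2\sqrt n)$. □

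### 3.3 SPARSE DATA IN HIGHER DIMENSIONS

The next bound is the standard antichain argument (see, e.g., Han, Wang, Chatterjee, & Samworth, 2019). It applies to every learner.

**Proposition 3** *For $2\le m\le N^d$, some monotone concept on a uniform grid has $\mathrm{err}_P(m)\ge m^{-1/d}/(16d)$.*

**Proof:** Let $M=\lceil m^{1/d}\rceil$. In $\{1,\dots,M\}^d$, some level $\sum_ix_i=t$ has probability at least $1/(dM)$. Label higher levels 1, lower levels 0, and this level by fair coins. Every resulting concept is monotone. A point of the level is unseen with probability $(1-M^{-d})^m\ge1/4$, and is then misclassified with probability $1/2$. Some choice of the coins therefore gives error at least $1/(8dM)$. □

### 3.4 RARE CASES NEAR THE BOUNDARY

Our last domain is easy for Bayes and hard for PEBLS. Define
$$V=N^{d-1}\ \text{ if }k=2,\qquad V=N^d\ \text{ if }k\ge3.$$

**Proposition 4** *Fix $N\ge6$. For all sufficiently large $m$ there is a distribution on which $\mathrm{err}_B(m)$ and $\mathrm{err}_B(m-1)$ are exponentially small in $m$, while $\mathrm{err}_P(m)\ge cV/m$.*

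**Proof:** We use $\min(k,3)$ classes. Give each feature the integer values $-M,\dots,M$, where $M=\lfloor(N-4)/2\rfloor$, and a marker value $*_y$ for each class used.

Any positive class distributions $p_i(a)$ for the integer values can be realized as follows. Put weight $p_i(a)_y$ on the class-$y$ example with $a$ in position $i$ and $*_y$ elsewhere. Add weight to the class-$y$ examples $(*_y,\dots,*_y)$ until the classes have equal weight, and normalize. Under this *base distribution*, the limiting Bayes rule is correct on these marked examples. At an all-integer point it maximizes $\prod_ip_i(x_i)_y$.

Let $\lambda>0$ be small and $u=(1,0,\dots,0)$.

- If $k=2$, take $p_i(a)\propto(1,e^{\lambda a})$. Form the pairs $\{z-u,z+u\}$ with $z\in(10\mathbb Z)^d$ and $\sum_iz_i=0$.
- If $k\ge3$, take $p_1(a)\propto(1+(-1)^a\lambda^2,\,1,\,\frac12+\lambda a)$ and $p_i(a)\propto(1,1,\frac12+\lambda a)$ for $i>1$. Form the pairs $\{z,z+u\}$ with $z\in(10\mathbb Z)^d$.

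Keep the pairs inside the grid, of which there are at least $cV$. The limiting Bayes rule assigns different labels to the members of each pair, without ties. As $\lambda\to0$, the limiting MVDM distance between integer points is asymptotic to a constant times $\lambda\|x-x'\|$, while their distance from marked examples stays bounded away from zero. Fix $\lambda$ so small that each paired point is strictly closer to its partner than to any other paired or marked point.

Now give every paired point probability $1/m$ and its Bayes label, and distribute the remaining probability according to the base distribution. Each marker still occurs in one class only. Except with exponentially small probability, all table frequencies from $m$ or $m-1$ examples are within any fixed tolerance of their base values. For a small enough tolerance, Bayes is then correct on the whole support, and the distance comparisons above still hold.

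A given paired point is absent from the sample while its partner is present with probability tending to $e^{-1}(1-e^{-1})>1/5$. So for large $m$, PEBLS misclassifies each paired point with probability at least $1/5$. □

## 4 ANALYSIS

We now turn to guarantees. Two questions guide the analysis:

- Which concepts does PEBLS learn when the features are independent, and how quickly?
- On an arbitrary distribution, how much can it lose relative to Bayes?

### 4.1 NEAREST NEIGHBORS IN A LEARNED METRIC

For a fixed norm, Stone's argument shows that one stored case answers an $O(1/m)$ fraction of queries on average. That argument exchanges a query with a stored case, and in PEBLS such an exchange changes the metric. We therefore exchange $r\ge kN$ queries at once. They can change the table in only $C^r$ ways, which costs only a constant factor after taking an $r$th root.

Suppose that each possible table $T$ has been assigned a set $B_T$ of labelled points and a finite set $A_T$ of points of the encoding space, called *anchors*. Let $R$ be the distance from a query $X$ to its chosen nearest neighbor. Call the query *exposed* if that neighbor belongs to $B_T$, or if $R>0$ and some anchor is within distance $R$ of $\psi(X)$.

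**Lemma 1** *Let $\sigma$ be $|A_T|$ plus the number of training examples in $B_T$. For every distribution, a fresh query is exposed with probability at most $C(\mathbb E\sigma+N)/m$.*

**Proof:** Give every example and query an independent uniform tag $\tau\in[0,1)$. A query $z$ breaks ties by choosing the neighbor $w$ that minimizes $(\tau_w-\tau_z)\bmod1$. This is uniform tie-breaking.

Partition the unit sphere into $\kappa\le5^{dk}$ sets, in each of which all distances are less than 1. These sets generate cones. If $u,v$ lie in one cone and $0<\|v\|\le\|u\|$, then
$$\|u-v\|\le\|u\|-\|v\|+\|v\|\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|<\|u\|.\tag{4}$$

Let $G$ be the probability of exposure given the tagged training set, and let $C_0=4^de(2\kappa+3)$. We claim that for every integer $r\ge kN$,
$$\mathbb E\left[G^r\,1\{\sigma\le r\}\right]\le(C_0r/m)^r.\tag{5}$$
Draw a pool of $m+r$ tagged, labelled examples. Choose a uniformly random $r$-subset $Q$ as queries, and train on the rest. Call $Q$ *successful* if $\sigma\le r$ and all its members are exposed. The left side of (5) is the probability of success.

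Fix the pool. The table of $Q$ has at most $\binom{r+kN}{r}^d\le4^{dr}$ possible values. Fix one that arises from a successful $Q$. This determines the training table $T$, and hence $\psi$, $A_T$ and $B_T$. Call the anchors and the pool members in $B_T$ *centers*. There are at most $\sigma+r\le2r$ centers.

For each center $p$, form $\kappa+1$ lists. For each cone, list the pool members whose encodings lie in that cone with apex $p$, in order of increasing distance from $p$. The last list contains the other pool members located exactly at $p$. If $p$ is a pool member, order this list by increasing $(\tau_p-\tau_w)\bmod1$. All remaining choices of order are fixed arbitrarily. The lists depend on $Q$ only through its table.

Let $z$ be an exposed query and $p$ a center responsible for its exposure. Everything preceding $z$ in its list for $p$ is also a query:

- If $z$ is not located at $p$, then by (4) each predecessor is at distance less than $R$ from $z$.
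- If $z$ is located at $p$ and $R>0$, then no training example is located there.
- If $R=0$, then $p$ is the chosen neighbor, and any predecessor in the training set would have won the tie.

Thus a successful $Q$ is a union of initial segments of $L\le2(\kappa+1)r$ lists. Process the lists in order, recording how many new members each segment contributes. These numbers sum to $r$ and determine $Q$. So at most $\binom{r+L}{r}\le(e(2\kappa+3))^r$ successful sets have the given table. Multiplying by $4^{dr}$ and dividing by $\binom{m+r}{r}\ge(m/r)^r$ proves (5).

Let $t=mG/(2C_0)$. By (5) and Markov's inequality, the event $D_r=\{t>r,\ \sigma\le r\}$ has probability at most $2^{-r}$ for $r\ge kN$. If $t>\sigma+kN+1$, then $D_r$ occurs for $r=\lceil t\rceil-1\ge kN$. Hence, in all cases,
$$t\le\sigma+kN+1+\sum_{r\ge kN}r\,1_{D_r}.$$
Taking expectations gives $\mathbb EG\le2C_0(\mathbb E\sigma+kN+3)/m$. □

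### 4.2 BAYES CLASSIFIER AND ACYCLIC CONCEPTS

In this subsection and the next, $X_1,\dots,X_d$ are independent, as they are on a uniform grid. We do not assume that they are independent given the class. Values of probability zero are deleted.

A concept $F$ assigns a class to every point of the grid. Fix a feature $i$ and two of its values $a,b$. For each setting $z$ of the other features, draw an arc from class $F(a,z)$ to class $F(b,z)$ if these differ. Call $F$ *acyclic* if, for all $i,a,b$, the resulting graph has no directed cycle.

With two classes, this says that the sets $\{z:F(a,z)=1\}$ are nested as $a$ varies. The acyclic concepts are then exactly the monotone ones. They include every concept $x_2\le f(x_1)$.

For any $k$, the limiting Bayes rule is acyclic. Every point has positive probability, so some class has a positive score there. We may therefore replace zero probabilities by sufficiently small positive numbers, and perturb the priors to implement the tie rule, without changing any prediction. After taking logarithms, the rule selects the unique maximizer of a sum $\sum_iw_{i,y}(x_i)$. The quantity $w_{i,y}(b)-w_{i,y}(a)$ strictly increases along every arc, so there is no cycle.

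Let $q_i(a)$ be the distribution of $F(X)$ given $X_i=a$. The next lemma shows that, for an acyclic concept, these vectors detect every change of label. Bansil and Kitagawa (2020) use a similar digraph to prove stability in optimal transport.

**Lemma 2** *Let $F$ be acyclic. Suppose that $X'$ has the distribution of $X$ and that the pairs $(X_i,X_i')$ are independent. Then*
$$P(F(X)\ne F(X'))\le k\sum_i\mathbb E\|q_i(X_i)-q_i(X_i')\|.$$

**Proof:** For fixed $i,a,b$, renumber the classes so that every arc goes upward. With $Z$ denoting the other features,
$$P(F(a,Z)\ne F(b,Z))\le\mathbb E[F(b,Z)-F(a,Z)]\le k\|q_i(a)-q_i(b)\|.\tag{6}$$
Now change $X$ into $X'$ one coordinate at a time. At step $i$ the other coordinates have the distribution of $Z$ and are independent of $(X_i,X'_i)$. Apply (6) and sum over $i$. □

For two classes, no larger family of concepts is learned even in the limit.

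**Proposition 5** *PEBLS is perfect in the limit on a two-class concept $F$ under every positive product distribution if and only if $F$ is acyclic.*

**Proof:** If $F$ is acyclic, (6) shows that values at distance zero can be interchanged without changing any label. So points at distance zero have equal labels.

Otherwise there are $i,a,b,z,z'$ with $F(a,z)>F(b,z)$ and $F(a,z')<F(b,z')$. Then $q_i(a)-q_i(b)$ is positive when the other features concentrate on $z$, and negative when they concentrate on $z'$. By continuity it vanishes for some positive product distribution. The points $(a,z)$ and $(b,z)$ then have the same encoding and different labels. □

In particular, separation by an arbitrary function does not suffice in higher dimensions. The concept $x_3\le x_1\oplus x_2$ on $\{0,1\}^3$ is not acyclic.

### 4.3 MVDM LEARNING ACYCLIC CONCEPTS

We can now give the rate of convergence. The labels may disagree with the concept in any manner, random or systematic.

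**Theorem 1** *Let the features be independent, let $F$ be any acyclic concept, and let $\varepsilon=P(Y\ne F(X))$. Then*
$$\mathrm{err}_P(m)\le C\left(\varepsilon+\sqrt{N/m}+m^{-1/\gamma}\right),$$
*where $\gamma=d$ if $k=2$ and $\gamma=d(k-1)+1$ otherwise. For $k=2$, $\varepsilon=0$ and $N\le m\le cN^d$, the worst-case error over these distributions and concepts is $\Theta(\sqrt{N/m}+m^{-1/d})$.*

**Proof:** We may assume $m\ge N$. Let $h=m^{-1/\gamma}$. In the first three steps we fix a table $T$, and put
$$\eta=\eta_T=\sum_i\mathbb E_X\|\psi_i(X_i)-q_i(X_i)\|.$$

*Step 1: the classes are separated outside a small set.* Partition the encoding space into cubes of side $4h$, with a uniformly random shift. Given the shift and $X$, draw $X'$ from the feature distribution conditioned on $\psi(X')$ lying in the same cube as $\psi(X)$. Cubes are product sets, so Lemma 2 applies for each shift. By the triangle inequality,
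$$P(F(X)\ne F(X'))\le k(2\eta+4dkh).$$
Let $W_1$ be the set of $x$ with $P(F(X')\ne F(x)\mid X=x)\ge1/3$, where this probability also averages over the shift. Markov's inequality gives $P(W_1)\le C(\eta+h)$.

Two encodings at distance at most $h$ fall in different cubes with probability at most $1/4$. The corresponding conditional distributions of $X'$ thus differ by at most $1/4$ in total variation. For two points outside $W_1$ with different values of $F$, they differ by more than $1/3$. Hence any two such points are more than $h$ apart.

*Step 2: for $k=2$, the concept is nearly monotone in the learned encoding.* This step adapts the coordinatewise sorting used in monotonicity testing (Goldreich, Goldwasser, Lehman, Ron, & Samorodnitsky, 2000).

Construct a new $X'$, independently in each coordinate, so that $X_i'$ has the distribution of $X_i$ and $(\psi_i(X_i),q_i(X_i'))$ has the increasing (quantile) coupling. Let $X_i'$ depend on $X_i$ only through $\psi_i(X_i)$. The increasing coupling minimizes expected absolute difference, so $\sum_i\mathbb E|\psi_i(X_i)-q_i(X_i')|\le\eta$. Lemma 2 now gives $P(F(X)\ne F(X'))\le4\eta$.

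Since the sets $\{z:F(a,z)=1\}$ are nested and all points have positive probability, $F(x)$ is a nondecreasing function of $(q_1(x_1),\dots,q_d(x_d))$. Hence
$$\phi(u)=P(F(X')=1\mid\psi(X)=u)$$
is nondecreasing on the encoded grid. Let $U\subseteq[0,1]^d$ be the upward closure of $\{\phi\ge1/2\}$, and let $W_2=\{x:F(x)\ne1_U(\psi(x))\}$. Given $X=x\in W_2$, we have $F(X')\ne F(x)$ with probability at least $1/2$. Therefore $P(W_2)\le8\eta$.

For $k\ge3$, let $W_2$ be empty.

*Step 3: anchors.* For $k\ge3$, let $A_T$ be an $h$-net of the product of the $d$ probability simplices. Every query with $R>h$ is then exposed.

For $k=2$, tile $[0,1]^d$ with closed cubes of side $1/J$, where $J=\lceil d/h\rceil$. Each has diameter at most $h$. Call a cube *mixed* if it meets both $U$ and its complement. The top corner of a mixed cube is in $U$, so each chain of cubes in direction $(1,\dots,1)$ contains at most one. There are thus at most $dJ^{d-1}$ mixed cubes. Let $A_T$ consist of the corners of the tiling within distance $2h$ of a mixed cube.

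Suppose that $R>h$ and that $1_U$ differs at the encodings of a query and its neighbor. By connectedness, the segment joining them meets a mixed cube. From such a point, move toward the query by $h$, stopping early if the query is reached. Then move to a corner of the current cube. The result is an anchor within distance $R$ of the query, so the query is exposed.

In both cases $|A_T|\le Ch^{1-\gamma}=Cmh$.

*Step 4: averaging over the sample.* Let $B_T$ contain the pairs $(x,y)$ with $y\ne F(x)$ or $x\in W_1\cup W_2$. Its probability $b_T$ is at most $\varepsilon+C(\eta_T+h)$. If PEBLS errs and neither the query nor its neighbor is in $B_T$, then $R>h$ by Step 1, and the query is exposed by Steps 2 and 3. Lemma 1 gives
$$\mathrm{err}_P(m)\le\mathbb Eb_T+C(\mathbb E\sigma+N)/m.\tag{7}$$

For each fixed table $t$, let $s_t$ count the training examples in $B_t$. This is a binomial variable, and $\mathbb Ee^{s_t-2mb_t}\le1$. There are at most $\binom{m+kN}{kN}^d$ tables, so Jensen's inequality gives
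$$\mathbb E(s_T-2mb_T)\le\ln\sum_t\mathbb Ee^{s_t-2mb_t}\le dkN\ln\big(e(1+m/N)\big)\le C\sqrt{Nm}.$$
Finally, $\mathbb E\|p_i(X_i)-q_i(X_i)\|\le2\varepsilon$. Together with (2) and Cauchy–Schwarz, this yields $\mathbb E\eta_T\le2d\varepsilon+d\sqrt{2kN/m}$. Substituting into (7), with $\sigma=s_T+|A_T|$, proves the upper bound.

*Step 5: sharpness.* Discard one value if $N$ is odd, and pad the examples of Section 3 with constant features. Proposition 3 supplies the term $m^{-1/d}$. Proposition 1(a) supplies $\sqrt{N/m}$ for $m\le N^2/360$, which settles $d=2$. For larger $m$, Proposition 2 supplies it when $d=3$. When $d\ge4$ and $m\ge N^2/360$, we have $\sqrt{N/m}\le5m^{-1/4}\le5m^{-1/d}$, so Proposition 3 suffices. □

For the planar concepts of Rachlin et al., the worst-case learning curve is therefore $\Theta(\sqrt{N/m})$ throughout $N\le m\le cN^2$.

We may also take $F$ to be the limiting Bayes rule. If that rule has error $\varepsilon$, then PEBLS reaches error $C\varepsilon+\alpha$ after $O(N/\alpha^2+\alpha^{-\gamma})$ examples, although the grid may have $N^d$ points. Proposition 1(b) shows that this conclusion fails without independence.

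### 4.4 BAYES LEARNING IMPLIES MVDM LEARNING AT EVERY SAMPLE SIZE

In Proposition 1(b), Bayes itself learns slowly. This suggests comparing the two classifiers at the same sample size, and then no assumption on the distribution is needed.

**Theorem 2** *For every distribution and every $m\ge1$,*
$$\mathrm{err}_P(m)\le\mathrm{err}_B(m)+C\left(\mathrm{err}_B(m-1)+\frac Vm\right),$$
*where $V=N^{d-1}$ for two classes and $V=N^d$ for three or more. In neither case can $V$ be replaced by a function of $N$ of smaller order.*

**Proof:** Let $B_T$ be the set of labelled points that Bayes misclassifies when its table is $T$. Adding an example $(x,y)$ to a training set does not decrease any factor of the class-$y$ score (1) at $x$, and it leaves the other scores unchanged. So a training example that Bayes misclassifies is also misclassified when it is left out. The expected number of training examples in $B_T$ is therefore at most $m\,\mathrm{err}_B(m-1)$.

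Let $\Gamma$ be the product set of encodings of points whose values have all been seen. At such a point, the score of a class with $m_y>0$ is proportional to $m_y^{1-d}\prod_i\psi_i(x_i)_y$. Hence the Bayes prediction is a function $\beta$ on $\Gamma$. We choose anchors so that a query with seen values is exposed whenever $\beta$ differs at the query and its neighbor. Note that this event forces $R>0$.

For $k\ge3$, take $A_T=\Gamma$. Then $|A_T|\le N^d$, and the query's own encoding is an anchor.

For $k=2$, the function $\beta$ is constant if only one class has been seen. Otherwise $\beta(u)=1$ exactly when
$$m_0^{d-1}\prod_iu_i>m_1^{d-1}\prod_i(1-u_i).$$
Thus $\beta$ is nondecreasing, and it changes at most once along each axis-parallel line of $\Gamma$. Take as anchors the two consecutive grid points at each change, so that $|A_T|\le2dN^{d-1}$. Walk from the query to its neighbor through consecutive points of $\Gamma$, moving each coordinate monotonically. The walk stays within distance $R$ of the query. If $\beta$ differs at its ends, it passes through an anchor, so the query is exposed.

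Consequently, if PEBLS errs, then the query contains an unseen value, or is misclassified by Bayes, or is exposed. The first event has probability at most $dN/m$, because $\mu(1-\mu)^m\le1/m$ for every $\mu\in[0,1]$. The second has probability $\mathrm{err}_B(m)$. By Lemma 1, the third has probability at most $C(\mathrm{err}_B(m-1)+(V+N)/m)$. Since $N\le V$, the bound follows. Optimality of $V$ is Proposition 4. □

The proof also applies with the encoding and the Bayes rule frozen at their limiting values, and letting $m\to\infty$ then recovers the implication of Rachlin et al. The finite statement says considerably more. With two classes and two features, for example, PEBLS comes within a constant factor of Bayes, plus $\alpha$, after $O(N/\alpha)$ examples, however the features depend on each other.

## 5 CONCLUSION

The guarantees for the value difference metric take effect long before the instance space has been memorized. With two classes, PEBLS follows Bayes on every distribution up to a constant factor and an optimal additive term of order $N^{d-1}/m$. A third class raises that term to $N^d/m$. With independent features, a sample linear in $N$ suffices for every acyclic concept, and we have determined the two-class learning curve up to constants in every dimension.

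Two matters remain open. We have not shown that the term $m^{-1/\gamma}$ in Theorem 1 is sharp for three or more classes. We have also not optimized the constants, which in our proofs grow at least exponentially with the number of features.
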